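\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathrm{E}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\wh}{\widehat}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{A Short Proof of Asymptotic Normality in\\ Functional Linear Quantile Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit quantile regression of a scalar response on the estimated principal component scores of a functional covariate that has finite rank and is observed densely with noise. Li, Wang, Maity and Staicu showed that the estimator is asymptotically normal with an inflated covariance, and that a Wald test of equal slopes across quantile levels may ignore the inflation. We give a short proof of both results. The estimated scores are a linear transformation of the true scores plus a smoothing error. An exact change of parameter removes the transformation, and a conditional mean and variance bound removes the error, so no empirical process theory is needed. The argument also corrects two details of the original statements: the variance of the intercept when the scores are centered, and the degrees of freedom of the test.
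\end{abstract}

\section{Introduction}

Functional linear quantile regression describes how a random curve acts on different parts of the distribution of a scalar response. A common way to fit it is to smooth the observed curves, compute their functional principal component (fPC) scores, and run an ordinary quantile regression on those scores. Inference must then allow for errors in the regressors that are of order $n^{-1/2}$, are dependent across subjects, and enter a loss function that is not differentiable.

The model goes back to Cardot et al.~\cite{Cardot}, and Kato~\cite{Kato} obtained sharp rates for the fPC estimator. Li et al.~\cite{Li} found the limit law of this estimator when the covariate has finite rank, and deduced from it a test that the slope function is the same at several quantile levels. Their proof is the only one we know. It expands the estimated scores uniformly over subjects, using results of Hall and Hosseini-Nasab~\cite{HH06,HH09} and Zhang and Chen~\cite{Zhang}. It then carries the expansion through the discontinuous derivative of the loss, using a uniform approximation of He and Shao~\cite{He}. Sang et al.~\cite{Sang}, who study a smoothed and penalized estimator in infinite dimensions, remark that finite rank essentially reduces the problem to classical quantile regression. Quantile regression with generated regressors is treated by Chen et al.~\cite{Chen} and, through maximal inequalities, by Bhattacharya~\cite{Bhat}.

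We make the reduction to the classical problem explicit. Apart from the smoothing error, the estimated scores of all subjects are obtained from the true scores by one random matrix $M$. Quantile regression is equivariant under such a transformation, so the error of order $n^{-1/2}$ never has to pass through the loss function. What remains is small enough to be discarded by a second moment bound. The inflation of the covariance appears only at the end, when the change of parameter is undone.

The ingredients are known. Equivariance is due to Koenker and Bassett~\cite{KB}. Comparing estimated principal components with a random rotation of the true ones is standard in factor-augmented regression; see Bai and Ng~\cite{BaiNg} and, for quantiles, Ando and Tsay~\cite{Ando}. Like Li et al., we condition on the covariate data and use the identity of Knight~\cite{Knight} and the convexity method of Pollard~\cite{Pollard} and Hjort and Pollard~\cite{HP}. Our treatment of eigenfunctions is the usual first-order perturbation argument~\cite{Dauxois,HH06}, and our bounds on smoothing weights follow the pattern of \cite[Section~1.6]{Tsybakov}.

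Our main contribution is a proof of Theorems~1 and~2 of~\cite{Li} in which the loss is analyzed at one parameter value at a time, by two mean and variance calculations. Beyond textbook inequalities and limit theorems it quotes only Pollard's convexity lemma, and it uses nothing from \cite{HH06,HH09,He,Zhang}. We also correct the two statements. Centering the scores adds a term to the limit law of the intercept, and with $p$ components and $L$ quantile levels the test has $(L-1)p$ degrees of freedom.

Section~\ref{sec:method} recalls the model and the estimator. Section~\ref{sec:theory} gives the assumptions and the theorems, and Section~\ref{sec:proofs} contains the proofs.

\section{Methodology}\label{sec:method}

\subsection{Statistical framework}

For subject $i\in\{1,\dots,n\}$ we observe a response $Y_i$ and noisy values $W_{ij}=X_i(t_{ij})+e_i(t_{ij})$, $j\in\{1,\dots,m\}$, of a smooth random curve $X_i$ on $[0,1]$. As in~\cite{Li}, the curve has mean zero. We write $\ip{\cdot}{\cdot}$ for the inner product of $L^2[0,1]$ and $\|\cdot\|$ for Euclidean and $L^2$ norms. The covariance kernel $G$ of $X_i$ has eigenvalues $\lambda_k$ and orthonormal eigenfunctions $\phi_k$. Its rank is assumed to be a finite number $p$, called $p_0$ in~\cite{Li}. Thus
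\[
X_i=\sum_{k=1}^p\xi_{ik}\phi_k,\qquad \xi_{ik}=\ip{X_i}{\phi_k},
\]
where the scores $\xi_{ik}$ are uncorrelated with mean zero and variances $\lambda_k$. Put $\xi_i=(1,\xi_{i1},\dots,\xi_{ip})^T$, and note that $\|\xi_i\|\ge1$. Coordinates in $\mathbb R^{p+1}$ are numbered from $0$ to $p$.

Let $F_i$, $f_i$ and $Q_i$ be the distribution function, density and quantile function of $Y_i$ given $X_i$. The model is
\begin{equation}\label{model}
Q_i(\tau)=\beta_0(\tau)+\ip{\beta(\cdot,\tau)}{X_i}=\xi_i^T\theta_\tau,\qquad \tau\in(0,1),
\end{equation}
where $\theta_\tau=(\beta_0(\tau),\dots,\beta_p(\tau))^T$ and $\beta_k(\tau)=\ip{\beta(\cdot,\tau)}{\phi_k}$ for $k\ge1$. Fix a set $\mathcal U=\{\tau_1,\dots,\tau_L\}$ of distinct levels and let $\zeta=(\theta_{\tau_1}^T,\dots,\theta_{\tau_L}^T)^T$. For $L\ge2$, equality of the slopes at these levels is the hypothesis
\[
H_0:\ R\zeta=0,\qquad R=R_1\otimes[\,0,\ I_p\,],
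\]
where $R_1$ is the $(L-1)\times L$ matrix of successive differences.

\subsection{Estimation procedure}

Let $\wh X_i$ be obtained by smoothing the pairs $(t_{ij},W_{ij})$ with bandwidth $h$. Let $\bar X$ and $S$ be the sample mean and covariance kernel of $\wh X_1,\dots,\wh X_n$. The divisor in $S$ does not affect its eigenfunctions, and we take it to be $n$. Denote the leading eigenvalues and orthonormal eigenfunctions of $S$ by $\wh\lambda_k$ and $\wh\phi_k$, with signs such that $\ip{\phi_k}{\wh\phi_k}\ge0$. The estimated scores are
\[
\wh\xi_{ik}=\ip{\wh X_i-\kappa\bar X}{\wh\phi_k},\qquad \wh\xi_i=(1,\wh\xi_{i1},\dots,\wh\xi_{ip})^T,\qquad\kappa\in\{0,1\}.
\]
Li et al.\ define the scores with centering ($\kappa=1$) but compute with them without it ($\kappa=0$), so we treat both versions. With $\rho_\tau(u)=u\{\tau-\ind(u<0)\}$, the estimator is any measurable choice of
\begin{equation}\label{estimator}
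\wh\theta_\tau\in\operatorname*{arg\,min}_{b\in\mathbb R^{p+1}}\sum_{i=1}^n\rho_\tau(Y_i-\wh\xi_i^{\,T}b),
\end{equation}
and $\wh\zeta=(\wh\theta_{\tau_1}^{\,T},\dots,\wh\theta_{\tau_L}^{\,T})^T$.

\section{Theoretical properties}\label{sec:theory}

\subsection{Assumptions}

We keep the conditions of~\cite{Li} and their labels.
\begin{itemize}
\item[A1.] The triples $(Y_i,X_i,e_i)$ are i.i.d. The noise $e_i$ is independent of $X_i$, has mean zero and variance $\sigma^2$, and is uncorrelated at distinct times.
\item[A2.] $F_i$ has two continuous derivatives, and for $\tau\in\mathcal U$ the value $f_i\{Q_i(\tau)\}$ lies between two positive constants.
\item[A3.] The moments $\E\{X_i(t_1)X_i(t_2)X_i(t_3)X_i(t_4)\}$ are bounded on $[0,1]^4$.
\item[A4.] $\lambda_1>\dots>\lambda_p>0$, and $\lambda_k=0$ for $k>p$.
\item[B1.] The times $t_{ij}$ are i.i.d.\ with a continuously differentiable density $g$ whose support is $[0,1]$.
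\item[B2.] $m\ge Cn^{c_m}$ for some $C>0$ and $c_m>5/4$.
\item[C1.] The bandwidth $h$ is of order $n^{-c_m/5}$.
\end{itemize}
By A3, $\E\|X_i\|^4$ and hence $\E\|\xi_i\|^4$ are finite.

Two matters are left tacit in~\cite{Li}, and we spell them out as part of these conditions. The first is that the sampling is uninformative. The times are independent of the curves and noise processes, and given the $\sigma$-field $\mathcal F_n$ generated by all curves, times and errors, the $Y_i$ are independent with distribution functions $F_i$. The original proof uses this when it conditions on the estimated scores.

The second is the smoother. We take the local polynomial smoother of any fixed degree $d\ge1$ in its usual setting. The curves have two continuous derivatives, $g$ is positive on $[0,1]$, and C1 means $h\asymp n^{-c_m/5}$. The kernel $\mathcal K$ is a bounded symmetric density on $[-1,1]$ that is bounded away from zero on some interval. Without some lower bounds on $g$ and $h$, smoothing windows could be empty.

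These specifications, together with B1, B2 and C1, serve only to prove
\begin{equation}\label{smooth}
\sum_{i=1}^n\|\xi_i\|^2\,\|\wh X_i-X_i\|^2=o_p(1).
\end{equation}
Both theorems hold for any $\mathcal F_n$-measurable reconstruction satisfying \eqref{smooth}. In particular they hold whenever $\max_i\|\wh X_i-X_i\|=o_p(n^{-1/2})$, which is the uniform negligibility that the original proof takes from~\cite{Zhang}.

\subsection{Asymptotic distribution}

Let $D_0=\E(\xi_i\xi_i^T)=\mathrm{diag}(1,\lambda_1,\dots,\lambda_p)$ and $D_1(\tau)=\E[f_i\{Q_i(\tau)\}\xi_i\xi_i^T]$. Both are positive definite. Put $\psi_i(\tau)=\tau-\ind\{Y_i<Q_i(\tau)\}$. Define a $(p+1)\times(p+1)$ matrix $V_i$ by
\[
(V_i)_{kj}=\frac{\xi_{ik}\xi_{ij}}{\lambda_k-\lambda_j}\quad(k,j\ge1,\ k\ne j),\qquad (V_i)_{0j}=\kappa\,\xi_{ij}\quad(j\ge1),
\]
with all other entries zero. Its entries have mean zero and finite variance. Let $\Sigma_0$ be the covariance matrix of the vector that lists them row by row, and let $\Theta_\tau=I_{p+1}\otimes\theta_\tau^T$. Then $\Sigma_0$ does not depend on $\tau$, and $\mathrm{Cov}(V_i\theta_\tau,V_i\theta_{\tau'})=\Theta_\tau\Sigma_0\Theta_{\tau'}^T$.

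\begin{theorem}\label{th:normal}
Assume A1--A4, B1--B2 and C1. For each $\tau\in\mathcal U$,
\begin{equation}\label{linear}
\sqrt n(\wh\theta_\tau-\theta_\tau)=\frac1{\sqrt n}\sum_{i=1}^n\bigl\{D_1^{-1}(\tau)\xi_i\psi_i(\tau)+V_i\theta_\tau\bigr\}+o_p(1).
\end{equation}
Consequently $\sqrt n(\wh\zeta-\zeta)$ converges in distribution to a centered normal vector whose covariance block for the levels $\tau,\tau'\in\mathcal U$ is
\begin{equation}\label{cov}
\{\min(\tau,\tau')-\tau\tau'\}\,D_1^{-1}(\tau)D_0D_1^{-1}(\tau')+\Theta_\tau\Sigma_0\Theta_{\tau'}^T .
\end{equation}
\end{theorem}

For $\kappa=0$ this is Theorem~1 of~\cite{Li}, with the same $\Sigma_0$, and $V_i\theta_\tau$ is the vector called $d_i$ there. (The symbol $1_{(p_0+1)\times(p_0+1)}$ in their $\Theta_\tau$ must be read as the identity matrix, and the last factor transposed, to agree with the covariance of $d_i$ computed in their proof.)

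For $\kappa=1$, formula \eqref{cov} agrees with theirs on all slope coordinates, but the entries that involve the intercept need the extra row of $V_i$. For example, when $p=1$ their $\Sigma_0$ vanishes, whereas centering adds $\lambda_1\beta_1(\tau)^2$ to the asymptotic variance of the intercept.

\subsection{Adjusted Wald test}

Let $\Gamma^a$ be the block matrix formed from the first term of \eqref{cov} alone, and let $\wh\Gamma^a$ be any consistent estimator of it. The adjusted Wald statistic of~\cite{Li} is
\[
T_n=n\,(R\wh\zeta)^T(R\wh\Gamma^aR^T)^{-1}R\wh\zeta .
\]

\begin{theorem}\label{th:wald}
Assume A1--A4, B1--B2 and C1. If $R\zeta=0$, then $T_n$ converges in distribution to $\chi^2_{(L-1)p}$, for either value of $\kappa$.
\end{theorem}

The number of degrees of freedom is the rank of $R$. Theorem~2 of~\cite{Li} gives it as $p$, which is correct only for $L=2$.

\section{Proofs}\label{sec:proofs}

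Below, $c$ and $C$ are positive nonrandom constants that may change from line to line. We fix $\tau\in\mathcal U$ and write $q_i=Q_i(\tau)$ and $U_n=n^{-1/2}\sum_i\xi_i\psi_i(\tau)$. Since $\E\{\psi_i(\tau)\mid X_i\}=0$, we have $U_n=O_p(1)$.

\subsection{Proofs of Theorem~\ref{th:normal} and Theorem~\ref{th:wald}}

\begin{proof}[\textbf{\upshape Proof of Theorem~\ref{th:normal}}]
We change coordinates, compare the resulting regression with the one on the true scores, and change back. We first record two routine consequences of the assumptions.

\begin{lemma}\label{lem:bounds}
The bound \eqref{smooth} holds. Moreover, almost surely,
\begin{equation}\label{lip}
|F_i(q_i+s)-\tau|\le C\|\xi_i\|\,|s|\qquad\text{for all }s\in\mathbb R.
\end{equation}
\end{lemma}

\noindent Step 1 (Change of coordinates).
Let $M$ be the $(p+1)\times(p+1)$ matrix whose row $0$ is $(1,0,\dots,0)$ and whose other entries are
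\[
M_{k0}=-\kappa\ip{\bar X}{\wh\phi_k},\qquad M_{kj}=\ip{\phi_j}{\wh\phi_k}\qquad(k,j\ge1).
\]
Substituting $\wh X_i=\sum_{j=1}^p\xi_{ij}\phi_j+(\wh X_i-X_i)$ into the definition of the scores gives the exact identity
\begin{equation}\label{identity}
\wh\xi_i=M\xi_i+r_i,\qquad r_{i0}=0,\quad r_{ik}=\ip{\wh X_i-X_i}{\wh\phi_k}.
\end{equation}
By Bessel's inequality, $\|r_i\|\le\|\wh X_i-X_i\|$.

\begin{lemma}\label{lem:M}
We have $\sqrt n\,(I_{p+1}-M^T)=n^{-1/2}\sum_iV_i+o_p(1)$. In particular, $M\to I_{p+1}$ in probability.
\end{lemma}

Thus $M$ is invertible with probability tending to one. On that event put $z_i=M^{-1}\wh\xi_i=\xi_i+M^{-1}r_i$, and otherwise put $z_i=\xi_i$. The $z_i$ are $\mathcal F_n$-measurable, and \eqref{smooth} gives
\begin{equation}\label{close}
\sum_{i=1}^n\|\xi_i\|^2\,\|z_i-\xi_i\|^2=o_p(1).
\end{equation}
When $M$ is invertible, $\wh\xi_i^{\,T}b=z_i^TM^Tb$ for every $b$. Hence $M^T\wh\theta_\tau$ minimizes $b\mapsto\sum_i\rho_\tau(Y_i-z_i^Tb)$.

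\medskip
\noindent Step 2 (Comparison with the true scores).
A perturbation as small as \eqref{close} has no first-order effect on a regression quantile.

\begin{lemma}\label{lem:stable}
Let $z_1,\dots,z_n$ be $\mathcal F_n$-measurable and satisfy \eqref{close}. If $\widetilde\theta$ minimizes $b\mapsto\sum_i\rho_\tau(Y_i-z_i^Tb)$ with probability tending to one, then $\sqrt n(\widetilde\theta-\theta_\tau)=D_1^{-1}(\tau)U_n+o_p(1)$.
\end{lemma}

By Step 1, the lemma applies to $\widetilde\theta=M^T\wh\theta_\tau$.

\medskip
\noindent Step 3 (Return to the estimated coordinates).
Lemmas~\ref{lem:M} and~\ref{lem:stable} give
\begin{align*}
M^T\sqrt n(\wh\theta_\tau-\theta_\tau)&=\sqrt n(M^T\wh\theta_\tau-\theta_\tau)+\sqrt n(I_{p+1}-M^T)\theta_\tau\\
&=D_1^{-1}(\tau)U_n+n^{-1/2}\sum_iV_i\theta_\tau+o_p(1).
\end{align*}
The right side is $O_p(1)$ and $M\to I_{p+1}$ in probability, so \eqref{linear} follows. The summands in \eqref{linear}, stacked over $\mathcal U$, are i.i.d.\ with mean zero and finite variance, and the central limit theorem applies. Finally, $\xi_i$ and $V_i$ are functions of $X_i$, while
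\[
\E\{\psi_i(\tau)\mid X_i\}=0,\qquad \E\{\psi_i(\tau)\psi_i(\tau')\mid X_i\}=\min(\tau,\tau')-\tau\tau'.
\]
So the cross terms vanish and the covariance is \eqref{cov}.
\end{proof}

\begin{proof}[\textbf{\upshape Proof of Theorem~\ref{th:wald}}]
Column $0$ of $V_i$ is zero, so $V_i\theta_\tau$ depends on $\theta_\tau$ only through its slopes. Under $H_0$ it is therefore the same for all $\tau\in\mathcal U$, and it cancels when $R$ takes differences in \eqref{linear}. Hence $\sqrt nR\wh\zeta$ converges in distribution to $N(0,R\Gamma^aR^T)$. The matrix $\Gamma^a$ is congruent to $\Lambda\otimes D_0$, where $\Lambda$ is the covariance matrix of a Brownian bridge at the distinct points $\tau_1,\dots,\tau_L\in(0,1)$, so it is positive definite. Since $R$ has full row rank $(L-1)p$, the result follows from Slutsky's theorem.
\end{proof}

\subsection{Proofs of lemmas}

\begin{proof}[\textbf{\upshape Proof of Lemma~\ref{lem:bounds}}]
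We begin with \eqref{smooth}. For given $i$ and $t$, let $s_j=(t_{ij}-t)/h$ and $\pi(s)=(1,s,\dots,s^d)^T$. The smoother is $\wh X_i(t)=\sum_j\omega_jW_{ij}$, where
\[
\omega_j=\pi(0)^TN^{-1}\pi(s_j)\mathcal K(s_j),\qquad N=\sum_j\mathcal K(s_j)\pi(s_j)\pi(s_j)^T.
\]
Cut $[0,1]$ into equal cells of length comparable to $h$, so short that for every $t\in[0,1]$ there are $d+1$ pairwise nonadjacent cells on which $\mathcal K\{(\cdot-t)/h\}\ge c$. The conditions on $\mathcal K$ allow this once $h\le1/2$. Let $\Omega_n$ be the event that every subject has between $cmh$ and $Cmh$ times in every cell. By Chernoff's bound, $P(\Omega_n^c)\le Cnh^{-1}e^{-cmh}\to0$.

Choosing one time from each of the $d+1$ cells gives a Vandermonde matrix with nodes $s_j\in[-1,1]$ at least $c$ apart, so its least singular value is bounded below. On $\Omega_n$ there are at least $cmh$ disjoint choices, and the least eigenvalue of $N$ is at least $cmh$. Thus $|\omega_j|\le C/(mh)$, and $\omega_j=0$ except for the at most $Cmh$ times within $h$ of $t$.

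The weights reproduce linear functions. Also $\sup|X_i''|\le C\|\xi_i\|$, because $\phi_1,\dots,\phi_p$ are linear combinations of sample paths and so have two continuous derivatives. On $\Omega_n$, given $X_i$ and the times, $\wh X_i(t)$ therefore has bias at most $C\|\xi_i\|h^2$ and variance at most $C/(mh)$. Hence
\[
\E\Bigl\{\ind(\Omega_n)\sum_i\|\xi_i\|^2\|\wh X_i-X_i\|^2\Bigr\}\le Cn\{h^4+(mh)^{-1}\}\,\E\|\xi_1\|^4=O(n^{1-4c_m/5})\to0,
\]
which proves \eqref{smooth}.

The bound \eqref{lip} is immediate if $f_i'$ is uniformly bounded, as it is taken to be in the proofs of~\cite{Li}. In that case \eqref{model} is needed only on $\mathcal U$. We derive the bound from A2 as stated. By the inverse function theorem, $Q_i$ has two continuous derivatives near $\tau$, and $Q_i'(\tau)=1/f_i(q_i)\ge c$. Solving \eqref{model} at $p+1$ linearly independent values of $\xi_i$ shows that $a\mapsto\theta_{\tau+a}$ has two continuous derivatives near $0$. So $|Q_i(\tau+a)-q_i-aQ_i'(\tau)|\le C\|\xi_i\|a^2$ for $|a|\le c$, and therefore $|Q_i(\tau+a)-q_i|\ge c|a|$ for $|a|\le c/\|\xi_i\|$. As $Q_i$ is monotone,
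\[
|Q_i(\tau+a)-q_i|\ge c\,|a|/\|\xi_i\|\qquad\text{whenever }\tau+a\in(0,1).
\]
If $\tau+a$ lies strictly between $\tau$ and $F_i(q_i+s)$, the left side is at most $|s|$. Letting $\tau+a$ tend to $F_i(q_i+s)$ gives \eqref{lip}.
\end{proof}

\begin{proof}[\textbf{\upshape Proof of Lemma~\ref{lem:M}}]
Let $G_n(s,t)=n^{-1}\sum_iX_i(s)X_i(t)$. By \eqref{smooth} and the Cauchy--Schwarz inequality, $\bar X=n^{-1}\sum_iX_i+o_p(n^{-1/2})=O_p(n^{-1/2})$ in $L^2$, and
\[
\|S-G_n\|\le\frac1n\sum_i\|\wh X_i-X_i\|\bigl(2\|X_i\|+\|\wh X_i-X_i\|\bigr)+\|\bar X\|^2=o_p(n^{-1/2}).
\]
Since $\E\|G_n-G\|^2\le\E\|X_1\|^4/n$, the kernel $\Delta=S-G$ has norm $O_p(n^{-1/2})$. We identify kernels with their integral operators. By Weyl's inequality, $|\wh\lambda_k-\lambda_k|\le\|\Delta\|$.

Extend $\phi_1,\dots,\phi_p$ to an orthonormal basis and fix $k\in\{1,\dots,p\}$. The equation $S\wh\phi_k=\wh\lambda_k\wh\phi_k$ reads
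\begin{equation}\label{eigen}
(\wh\lambda_k-\lambda_j)\ip{\phi_j}{\wh\phi_k}=\ip{\phi_j}{\Delta\wh\phi_k},\qquad j\ge1.
\end{equation}
By A4, $\inf_{j\ne k}|\wh\lambda_k-\lambda_j|\ge c$ with probability tending to one. Squaring \eqref{eigen} and summing over $j\ne k$ gives $1-M_{kk}^2=O_p(n^{-1})$. Since $0\le M_{kk}\le1$,
\[
\|\wh\phi_k-\phi_k\|^2=2(1-M_{kk})=O_p(n^{-1}).
\]
We may therefore replace $\wh\phi_k$ by $\phi_k$ on the right of \eqref{eigen} and in $M_{k0}$, at a cost of $O_p(n^{-1})$. For $j\in\{1,\dots,p\}$ with $j\ne k$, this yields
\[
M_{kj}=\frac1n\sum_i\frac{\xi_{ij}\xi_{ik}}{\lambda_k-\lambda_j}+o_p(n^{-1/2}),\qquad M_{k0}=-\frac\kappa n\sum_i\xi_{ik}+o_p(n^{-1/2}).
\]
The leading terms are the $(j,k)$ and $(0,k)$ entries of $-n^{-1}\sum_iV_i$, as required.
\end{proof}

\begin{proof}[\textbf{\upshape Proof of Lemma~\ref{lem:stable}}]
Let $u_i=Y_i-q_i$. For $\delta\in\mathbb R^{p+1}$ put
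\[
w_i=\xi_i^T\delta/\sqrt n,\qquad v_i=z_i^T(\theta_\tau+\delta/\sqrt n)-q_i,\qquad Z_n(\delta)=\sum_i\{\rho_\tau(u_i-v_i)-\rho_\tau(u_i)\}.
\]
The function $Z_n$ is convex, and $\sqrt n(\widetilde\theta-\theta_\tau)$ minimizes it with probability tending to one. Fix $\delta$. Since $\rho_\tau(u-v)-\rho_\tau(u)=\int_0^v\{\ind(u<s)-\tau\}\,ds$, we have $Z_n(\delta)=-\delta^TU_n+J_{1n}+J_{2n}$, where
\[
J_{1n}=\sum_i\int_0^{w_i}\{\ind(u_i<s)-\ind(u_i<0)\}\,ds,\qquad J_{2n}=\sum_i\int_{w_i}^{v_i}\{\ind(u_i<s)-\tau\}\,ds.
\]

The terms of $J_{1n}$ are i.i.d.\ and bounded by $|w_i|\ind(|u_i|\le|w_i|)$. By dominated convergence, with \eqref{lip} as the bound in the first line,
\begin{align*}
\E J_{1n}&=\E\int_0^{\xi_1^T\delta}\sqrt n\,\{F_1(q_1+s/\sqrt n)-\tau\}\,ds\to\tfrac12\,\delta^TD_1(\tau)\delta,\\
\mathrm{Var}\,J_{1n}&\le\E\bigl\{(\xi_1^T\delta)^2\,\ind(|u_1|\le|\xi_1^T\delta|/\sqrt n)\bigr\}\to0.
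\end{align*}

For $J_{2n}$, note that $v_i-w_i=(z_i-\xi_i)^T(\theta_\tau+\delta/\sqrt n)$. So \eqref{close} gives $\eta_n^2:=\sum_i\|\xi_i\|^2(v_i-w_i)^2=o_p(1)$, while $\sum_iw_i^2=O_p(1)$. Given $\mathcal F_n$, the terms of $J_{2n}$ are independent and bounded by $|v_i-w_i|$, and their means are $\int_{w_i}^{v_i}\{F_i(q_i+s)-\tau\}\,ds$. Hence $\mathrm{Var}(J_{2n}\mid\mathcal F_n)\le\eta_n^2$. By \eqref{lip} and the Cauchy--Schwarz inequality,
\[
|\E(J_{2n}\mid\mathcal F_n)|\le C\sum_i\|\xi_i\|\,|v_i-w_i|\,(|w_i|+|v_i-w_i|)\le C\eta_n\Bigl\{\Bigl(\sum_iw_i^2\Bigr)^{1/2}+\eta_n\Bigr\}=o_p(1).
\]
The conditional Chebyshev inequality and bounded convergence give $J_{2n}=o_p(1)$.

We have shown that $Z_n(\delta)+\delta^TU_n\to\frac12\delta^TD_1(\tau)\delta$ in probability for each $\delta$. The convexity lemma \cite[Section~6]{Pollard} states that if convex random functions on $\mathbb R^{p+1}$ converge in probability at each point to a finite nonrandom function, then the supremum of the absolute difference over any compact set tends to zero in probability. Let $\delta_n=D_1^{-1}(\tau)U_n=O_p(1)$ and $\varepsilon>0$. It follows that, uniformly over $\|a\|=\varepsilon$,
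\[
Z_n(\delta_n+a)-Z_n(\delta_n)=\tfrac12\,a^TD_1(\tau)a+o_p(1).
\]
With probability tending to one this is positive on the whole sphere, and then convexity places every minimizer of $Z_n$ within $\varepsilon$ of $\delta_n$.
\end{proof}

\end{document}
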